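# A Short Proof of Optimal Regulation under Algorithmic Audits

Claude

*Autonomous unpublished manuscript*

## Abstract

A regulator who audits a firm's algorithm learns which characteristics predict the outcome of interest. What should she then let the firm use? Rambachan, Kleinberg, Ludwig and Mullainathan (2020) show that it is optimal to permit the predictive characteristics and ban group membership, and that discrimination then disappears. Their proof examines pairs of individuals who might be ranked wrongly, separately for several kinds of firm and regulation. We prove the result in three short steps that cover all firms and regulations at once. The only tools are the sign of a covariance and the optimality of a threshold rule, and we prove both. We also give short proofs of their equity irrelevance results. Finally, we extend the argument to populations with proxies for group membership, where audits can strictly reduce discrimination.

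## 1 Introduction

Firms use algorithms to decide whom to hire and to whom to lend, and some firms may wish to discriminate. A regulator can limit the characteristics that enter their decisions, but she can also discard useful information by doing so. Rambachan, Kleinberg, Ludwig and Mullainathan (2020), henceforth RKLM, study this problem with a social welfare function. Their main result on regulation concerns a planner who can audit each firm's predictive algorithm. She does best by permitting the predictive characteristics and banning group membership, and discriminatory firms then behave exactly like the others. These are their Propositions 9 and 10, and the work lies in their Propositions 4 and 5.

In this paper, we obtain all four propositions from one argument. First, under the proposed regulation every firm ranks individuals by their expected outcome. Second, under any regulation, no firm prefers a member of the disadvantaged group to an otherwise identical individual. Third, among rules with this property, ranking by the expected outcome is best for the planner. The last step is a chain of two inequalities, and it replaces the case analysis.

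The threshold lemma in this proof also gives RKLM's other core result, that a planner's taste for equity affects her decision rule and leaves her predictions alone. We treat that result first. We then turn to regulation, and close by asking when an audit has strictly positive value.

The ingredients are classical, and the second step is due in substance to Kleinberg and Mullainathan (2019). Section 4.4 gives detailed credit. Other work on regulating algorithms studies garbled inputs (Liang et al., 2024) and audits that reveal only part of a model (Blattner et al., 2021). We know of no proof of the RKLM theorem other than the authors' own. Our numbering and comparisons refer to their version of February 16, 2020; we have not been able to check the appendices of its later revisions.

## 2 The Screening Problem and Social Welfare

### 2.1 The population and the planner

An individual has a group $G\in\{0,1\}$, characteristics $W\in\{0,1\}^J$ and a binary outcome of interest $Y^*$. Group $1$ is disadvantaged. Every pair $(g,w)$ has probability $P(g,w)>0$, and we write $\theta^*(g,w)=\mathbb E[Y^*\mid G=g,W=w]$.

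A *decision rule* $t(g,w)\in[0,1]$ gives the probability of admission. It is feasible at capacity $C\in[0,1]$ if $\mathbb E[t]\le C$. Given weights $\psi_0,\psi_1\ge0$, social welfare is
$$V(t)=\mathbb E[\psi_G\,\theta^*\,t].$$
In hiring, for example, $W$ is a résumé, $\theta^*$ is expected productivity and $C$ is the share of applicants who can be hired.

### 2.2 Threshold rules

**Definition 1.** Let $a\ge 0$ be a function of $(G,W)$. The *threshold rule* $T_a$ admits individuals in decreasing order of $a$ until mass $C$ is admitted, using a common lottery for those tied at the cutoff $c\ge0$.

Thus $T_a=1$ where $a>c$, $T_a=0$ where $a<c$, and $\mathbb E[T_a]=C$. The rule $T_a$ is a nondecreasing function of $a$. It is unchanged if $a$ is replaced by a strictly increasing function of $a$.

**Lemma 1.** *The rule $T_a$ maximizes $\mathbb E[a\,t]$ among feasible rules.*

*Proof.* The product $(a-c)(T_a-t)$ is nonnegative at every point. Hence
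$$\mathbb E[a(T_a-t)]=\mathbb E[(a-c)(T_a-t)]+c\,(C-\mathbb E[t])\ge0.\qquad\square$$

## 3 The Planner's First-Best Problem

Suppose first that the planner makes the decisions herself. She knows $P$ but not $\theta^*$. She observes an i.i.d. sample $D_N$ of $(G,W,\tilde Y)$, where $\tilde Y$ is a binary measured outcome with conditional mean $\tilde\theta(g,w)$. Her prior over the vectors $(\theta^*,\tilde\theta)$ is $\pi$, and $K(x)$ denotes the prior law of $\theta^*$ given $\tilde\theta=x$.

**Proposition 1** (Equity irrelevance).

1. *Let $\mu=\mathbb E_\pi[\theta^*\mid D_N]$. The rule $T_{\psi_G\mu}$ maximizes expected welfare. With positive weights, it compares the prediction $\mu$, which does not depend on $\psi$, with group-specific thresholds $c/\psi_g$.*
2. *The posterior mean of $\theta^*$ equals its prior mean for every $N$ and every dataset of positive probability if and only if $\mathbb E_\pi[\theta^*\mid\tilde\theta]$ is almost surely constant. The same invariance holds for the whole posterior law of $\theta^*$ if and only if $\theta^*$ and $\tilde\theta$ are independent.*
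3. *Let $x_0$ be the true value of $\tilde\theta$. Suppose that $K$ is continuous at $x_0$ in total variation, and that the posterior mass of each neighborhood of $x_0$ tends to one in probability. Then every estimator $\hat f_N\overset{p}{\to}x_0$ satisfies*
$$d_{TV}\big(\pi(\theta^*\mid D_N),K(\hat f_N)\big)\overset{p}{\to}0.$$

These are RKLM's Propositions 1–3. The hypotheses of part 3 follow from their regularity conditions, which make $K$ locally Lipschitz and the posterior asymptotically normal, on a shrinking scale, around a consistent estimator.

Part 2 makes a small correction. RKLM define ignoring the data through posterior means, and for that definition the exact condition is mean independence. For instance, $\theta^*=(1\pm\tilde\theta)/2$ with an independent fair sign has posterior mean $1/2$ whatever the data.

## 4 Second-Best Regulation with Algorithmic Audits

### 4.1 The decision-makers

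Decisions are now made by firms. A firm has a *ground-truth model* $m\subseteq\{1,\dots,J\}$, meaning that $\theta^*(g,w)=\theta(w)$ depends only on the subvector $w_m$. The model satisfies *relevance* if distinct values of $w_m$ give distinct values of $\theta$.

The firm has capacity $C$ and maximizes $\mathbb E[\lambda_G\theta t]$, where $\lambda_0\ge\lambda_1\ge0$ and $\lambda_0>0$. It is *discriminatory* if $\lambda_0>\lambda_1$ and *non-discriminatory* otherwise.

A *regulation* lists the variables on which decisions may depend. It is either $X=W_S$ or $X=(G,W_S)$, for some $S\subseteq\{1,\dots,J\}$. A rule that depends only on $X$ earns the firm $\mathbb E[s\,t]$, where
$$s=\mathbb E[\lambda_G\theta\mid X]$$
is the firm's *score*. The firm chooses $T_s$, which is optimal by Lemma 1.

### 4.2 The planner's problem

The planner has weights $\psi_1>\psi_0$. An *audit* tells her the firm's model, but not $\lambda$ or $C$. For each model, she picks a regulation that maximizes the average of $V(T_s)$ over the firms with that model.

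The *level of discrimination* $\Delta$ is the share of discriminatory firms whose rule differs from that of a non-discriminatory firm with the same model and capacity.

Write $q(w)=\mathbb P(G=1\mid W=w)$. We use two assumptions of RKLM, at the audited model only.

**Assumption 1** (Alignment). If $\theta(w)<\theta(w')$, then $\psi_1\theta(w)<\psi_0\theta(w')$.

**Assumption 2** (Disadvantage). If $\theta(w)\ge\theta(w')$, then $q(w)\le q(w')$.

Since $P(0,w)/P(1,w)=1/q(w)-1$, Assumption 2 is RKLM's disadvantage condition without its strictness clause. Applied in both directions, it shows that individuals with equal $\theta$ have equal $q$. It therefore says that $q$ is a nonincreasing function of $\theta$.

### 4.3 Characterizing the optimal regulation

Let $t^*=T_\theta$ be the rule that admits in order of expected outcome. The following is the main result.

**Proposition 2** (Optimal regulation under audits). *Under Assumptions 1 and 2, the following hold for every $\lambda$ and $C$.*

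1. *If $S\supseteq m$, the firm chooses $t^*$ under $X=W_S$. A non-discriminatory firm also chooses $t^*$ under $X=(G,W_S)$.*
2. *Under every regulation, the rule $t$ chosen by the firm satisfies $V(t)\le V(t^*)$.*

*Hence, for any distribution of $(\lambda,C)$, the regulation $X=W_m$ is optimal and gives $\Delta=0$.*

The last sentence is RKLM's Propositions 9 and 10. Taking all firms to be non-discriminatory gives their Proposition 4, and taking all to be discriminatory gives their Proposition 5. In those two results $\theta$ is read as the firms' common belief.

The intuition is as follows. The planner would like to favor group $1$ among individuals with the same characteristics, but no regulation leads a firm to do this. The most she can hope for is equal treatment at each $w$. Admitting someone with characteristics $w$ is then worth $\mathbb E[\psi_G\mid W=w]\,\theta(w)$ to her, and alignment makes this value increase with $\theta$. Appendix A gives the proof.

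**Remark 1** (Ties). RKLM ask that ties be resolved so as to fill capacity, and their proofs treat firms with the same ranking as choosing the same rule. Definition 1 makes this precise. Some convention is necessary: if non-discriminatory firms resolved ties in favor of group $1$, permitting $G$ could beat banning it. Under relevance, the last sentence of Proposition 2 holds for any tie-breaking that fills capacity and never favors $(1,w)$ over an equally scored $(0,w)$. Indeed, Step 1 of the proof leaves no ties between values of $W_m$, and Steps 2 and 3 need nothing more.

The conclusion $\Delta=0$ does not depend on which optimum the planner selects. As in RKLM, say that the market has *full support* if there is one preference type of each kind, every pair of model and type has positive probability, and $C$ is independent of that pair with support $[0,1]$.

**Proposition 3.** *Suppose that Assumptions 1 and 2, relevance and full support hold. Unless $\theta\equiv0$, the optimal regulations are exactly $X=W_S$ with $S\supseteq m$. In all cases, every optimal regulation gives $\Delta=0$.*

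### 4.4 Connections to previous work

RKLM prove their Propositions 4 and 5 in nine steps, which include five lists of six possible mis-rankings. They treat the two kinds of firm separately. They also distinguish regulations that contain, are contained in, or are incomparable with the true model. The proof in Appendix A needs none of these divisions.

Two of its observations come from earlier work. That a discriminator restricted to $W_m$ ranks by $\theta$ is the first step of RKLM's proof of their Proposition 5. That pooling individuals makes group $1$ look worse within each pool is a result of Kleinberg and Mullainathan (2019), which RKLM cite. We prove it using the identity behind Chebyshev's sum inequality (Hardy et al., 1934). Lemma 1 is the argument of Neyman and Pearson (1933). Parts 2 and 3 of Proposition 1 follow ideas of Poirier (1998) and Moon and Schorfheide (2012).

Our contribution is to reduce the effect of every regulation to the single constraint $t(1,w)\le t(0,w)$, and to bound welfare directly under that constraint.

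## 5 Proxies and the Value of an Audit

RKLM also argue that audits *strictly* reduce discrimination, by comparing their Propositions 8 and 10. That comparison needs a repair, for two reasons.

First, the disadvantage condition forces $q$ to depend only on $W_m$. With its strictness clause and relevance, it cannot hold at all models for one distribution $P$: the model $\emptyset$ makes $q$ constant, and the model $\{1\}$ makes it nonconstant. This is why we impose it one model at a time.

Second, the condition leaves no proxies for a discriminator to exploit. By Proposition 2, permitting all of $W$ and banning $G$ is already optimal, and this requires no audit. The reversal of rankings assumed in RKLM's Proposition 8 is ruled out by Step 1 of Appendix A.

Our argument extends to a weaker assumption that removes both difficulties.

**Assumption 3** (Disadvantage with proxies). The characteristics split as $W=(U,Z)$, where $U$ includes $W_m$. The probability $\mathbb P(G=1\mid U)$ is a nonincreasing function of $\theta$, and $Z$ is independent of $U$ given $G$.

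The variables in $Z$ may be strongly informative about group membership. When $Z$ is empty, this is Assumption 2.

**Proposition 4.** *Under Assumptions 1 and 3, the regulation $X=W_m$ is optimal and gives $\Delta=0$.*

Without audits, the planner must apply one regulation to all models. Discrimination can then persist.

**Proposition 5.** *For each $J\ge1$, there is a single distribution $P$ and a family $(\theta_m)$ satisfying relevance and Assumption 3 at all $2^J$ models, with the following property. In any market with full support, if $\psi$ is close enough to $(1,1)$, then Assumption 1 holds at every model and every optimal regulation without audits has $\Delta>0$.*

By Proposition 4, audits lower the level of discrimination in these markets from a positive number to zero.

## 6 Conclusion

The RKLM theorem rests on one fact about firms: no restriction on inputs induces them to favor the disadvantaged group at given characteristics. Once this is isolated, the planner's problem is a threshold problem, and permitting the predictive characteristics solves it. The same reasoning covers conditionally independent proxies. It leaves open the case of a planner whose preference for equity is too strong to satisfy alignment.

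## A Proof of the Main Result

### Proof of Proposition 2

Let $\bar\lambda=(1-q)\lambda_0+q\lambda_1$ and $\bar\psi=(1-q)\psi_0+q\psi_1$ be the average weights given $W$. Both are functions of $\theta$, since $q$ is.

**Step 1: $\bar\lambda\theta$ and $\bar\psi\theta$ are strictly increasing functions of $\theta$.** For the first, $\theta\ge0$ and $\bar\lambda$ is positive and nondecreasing in $\theta$. For the second, use Assumption 1 and $\psi_0\le\bar\psi\le\psi_1$. Hence
$$T_{\bar\lambda\theta}=T_{\bar\psi\theta}=t^*.$$
If $S\supseteq m$, the score under $X=W_S$ is $\mathbb E[\bar\lambda\theta\mid W_S]=\bar\lambda\theta$. A non-discriminator's score under $X=(G,W_S)$ is $\lambda_0\theta$. This proves part 1.

**Step 2: Every chosen rule satisfies $t(1,w)\le t(0,w)$.** This is immediate if $G$ is banned. Otherwise, condition on a value $w_S$, and let $W,W'$ be independent draws from the conditional law. Since $\theta$ is a function of $W$ and $\mathbb E[G\mid W]=q$, Assumption 2 gives
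$$\operatorname{Cov}(\theta,G)=\operatorname{Cov}(\theta,q)=\tfrac12\,\mathbb E\big[(\theta(W)-\theta(W'))(q(W)-q(W'))\big]\le0. \tag{1}$$
As $G$ is binary, this says that $\mathbb E[\theta\mid G=1,w_S]\le\mathbb E[\theta\mid G=0,w_S]$. Together with $0\le\lambda_1\le\lambda_0$, it gives $s(1,w)\le s(0,w)$. The rule $t=T_s$ is nondecreasing in $s$.

**Step 3: Every feasible rule with $t(1,w)\le t(0,w)$ satisfies $V(t)\le V(t^*)$.** We have
$$\mathbb E[(\psi_G-\bar\psi)\,t\mid W]=(\psi_1-\psi_0)\,q(1-q)\,\big(t(1,W)-t(0,W)\big)\le0.$$
Multiply by $\theta\ge0$ and average. Then apply Lemma 1 to $t^*=T_{\bar\psi\theta}$:
$$V(t)=\mathbb E[\psi_G\theta t]\;\le\;\mathbb E[\bar\psi\theta t]\;\le\;\mathbb E[\bar\psi\theta t^*]=V(t^*). \tag{2}$$
The last equality holds because $t^*$ depends only on $W$. This proves part 2.

Under $X=W_m$ every firm chooses $t^*$. So this regulation attains the bound (2) firm by firm, and it gives $\Delta=0$. $\square$

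## B Proofs of the Remaining Results

### Proof of Proposition 1

*Part 1.* Given $D_N$, the expected welfare of $t$ is $\mathbb E[\psi_G\mu t]$. Apply Lemma 1 for each dataset.

*Part 2.* Let $f$ be a bounded function of $\theta^*$ with prior mean zero, and put $h(\tilde\theta)=\mathbb E_\pi[f\mid\tilde\theta]$. The likelihood $L_D$ of a dataset $D$ depends only on $\tilde\theta$, so
$$\mathbb P(D)\,\mathbb E_\pi[f\mid D]=\mathbb E_\pi[h(\tilde\theta)L_D(\tilde\theta)],$$
where both sides are zero if $\mathbb P(D)=0$. If $h=0$, all these quantities vanish.

Conversely, suppose they all vanish. Datasets in which every $\tilde Y$ equals one produce, up to positive factors, every nonconstant monomial in $\tilde\theta$. Since $h$ has mean zero, it is orthogonal to all polynomials. Polynomials are dense in $L^2$ for any probability law on a cube, so $h=0$ almost surely.

Taking $f$ to be the centered coordinates of $\theta^*$ gives the first claim. Taking all bounded centered $f$ gives the second.

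*Part 3.* Because the likelihood depends only on $\tilde\theta$, the posterior of $\theta^*$ is $\int K(x)\,\pi(dx\mid D_N)$. Put $r(x)=d_{TV}(K(x),K(x_0))$. By convexity and the triangle inequality,
$$d_{TV}\big(\pi(\theta^*\mid D_N),K(\hat f_N)\big)\le\int r(x)\,\pi(dx\mid D_N)+r(\hat f_N).$$
The function $r$ is bounded and tends to zero at $x_0$, so both terms tend to zero in probability. $\square$

### Proof of Proposition 3

If $\theta\equiv0$, every firm uses the lottery $t\equiv C$ under every regulation, and $\Delta=0$.

Otherwise, let $\theta_{\max}>0$ be the largest value of $\theta$, and let $v$ be the corresponding value of $\bar\psi\theta$. By Proposition 2, each $W_S$ with $S\supseteq m$ is optimal and gives $\Delta=0$. It remains to show that any other regulation is strictly worse on a set of firms of positive probability.

Consider discriminators with $0<C<\mathbb P(G=0,\theta=\theta_{\max})$. For them $V(t^*)=Cv$.

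If $S\not\supseteq m$, relevance implies that every value of $X$ pools in some individuals with $\theta<\theta_{\max}$. The firm admits a positive mass of these, so Step 1 and the first inequality in (2) give $V(t)\le\mathbb E[\bar\psi\theta t]<Cv$.

If $S\supseteq m$ and $G$ is permitted, the firm admits only individuals with $G=0$ and $\theta=\theta_{\max}$. Then $V(t)=C\psi_0\theta_{\max}<Cv$. $\square$

### Proof of Proposition 4

Step 1, applied to the population $(G,U)$, shows that every firm chooses $t^*$ under $X=W_m$.

Let $t$ be chosen under any regulation, and put $\bar t(g,u)=\mathbb E[t\mid G=g,U=u]$. This rule has the same welfare as $t$ and admits the same mass. By Step 3, applied to $(G,U)$, it suffices to prove that $\bar t(1,u)\le\bar t(0,u)$.

Let $A$ and $B$ be the permitted parts of $U$ and $Z$, and put $s_g(a)=\lambda_g\mathbb E[\theta\mid G=g,A=a]$. Step 2 gives $s_1\le s_0$, and conditional independence gives $\mathbb E[\lambda_G\theta\mid G,A,B]=s_G(A)$. If $G$ is permitted, $s_G(A)$ is the score and the claim follows.

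If $G$ is banned, the score is
$$s(a,b)=s_0(a)-\big(s_0(a)-s_1(a)\big)\,\mathbb P(G=1\mid a,b).$$
For fixed $a$, Bayes' rule makes the last factor an increasing function of $\ell(b)=\mathbb P(b\mid G=1)/\mathbb P(b\mid G=0)$. So $t(a,b)$ is a nonincreasing function of $\ell(b)$.

Let $a$ be the permitted part of $u$, and let $\mathbb E_0$ average over $B$ given $G=0$. The two-copy identity used in (1) shows that $\ell$ and $t$ have nonpositive covariance under $\mathbb E_0$. Since $\mathbb E_0[\ell]=1$,
$$\bar t(1,u)=\mathbb E_0[\ell\,t]\le\mathbb E_0[\ell]\,\mathbb E_0[t]=\bar t(0,u).\qquad\square$$

### Proof of Proposition 5

Let the groups have equal size, and let the $W_j$ be independent given $G$, with
$$\mathbb P(W_j=1\mid G=0)=\mathbb P(W_j=0\mid G=1)=\frac{e^{2^j}}{1+e^{2^j}}.$$
Set $\theta_m=\mathbb P(G=0\mid W_m)$. Its log-odds are $\sum_{j\in m}2^j(2w_j-1)$, which are distinct for distinct $w_m$. So relevance holds, and Assumption 3 holds with $U=W_m$. The $\theta_m$ take finitely many positive values, so Assumption 1 holds for $\psi$ near $(1,1)$.

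Suppose that the regulation permits at least one variable, and consider firms with $m=\emptyset$ and $0<C<1$. Here $\theta_m=1/2$, and non-discriminators use the lottery $t\equiv C$. Discriminators have the nonconstant score $\tfrac12\mathbb E[\lambda_G\mid X]$, so they use a nonconstant rule. Hence $\Delta>0$.

It remains to show that permitting nothing, which forces the lottery, is not optimal. Compare it with $X=G$, first at $\psi=(1,1)$. For $m=\emptyset$, the two give equal welfare. For $m\ne\emptyset$, we have $\operatorname{Cov}(\theta_m,G)=-\operatorname{Var}(\theta_m)<0$. Every such firm therefore admits group $0$ first, and this strictly beats the lottery when $0<C<1$.

So $X=G$ gives strictly higher average welfare at $\psi=(1,1)$. The firms' rules do not depend on $\psi$, and welfare is linear in $\psi$, so the strict inequality persists for nearby weights. $\square$
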